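# RankCut: Complete Rankings and the Computational Limit of Rejecting Harmful Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference alignment should teach a model to avoid harmful responses, although its data carry no harm labels. Hard Preference Sampling (HPS) pursues this goal by contrasting the top response with the rest. We determine what this kind of feedback costs in computation. In our model, harm is a linear rule with margin $\rho$. The annotator ranks harmful responses last and orders the harmless ones by a Plackett–Luce model with reward range $B$. From complete rankings of $n$ responses, a polynomial-time method, RankCut, reaches harm rate $O(e^B\log n/(\rho^3n))$. From the top response, or from the top and bottom responses together, reaching harm rate about $\sqrt\rho$ is as hard as Learning With Errors (LWE), however long the lists are. For complete rankings, we prove that going below $\mathrm{poly}(\rho)\,n^{-1-e^{-B}}$ is also LWE-hard, so the $1/n$ rate is essentially the limit of efficient learning. Both barriers are purely computational. An on-policy form of HPS reaches any harm rate $\varepsilon$ in time $(1/\varepsilon)^{O(1/\sqrt\rho)}$, up to polynomial factors, which matches the exponent of the lower bounds.

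## 1. Introduction

Language models are commonly aligned by fitting Bradley–Terry (BT) or Plackett–Luce (PL) losses to ranked responses (Rafailov et al., 2023). A main purpose is safety. A ranking, however, does not say why a response lost: it may be harmful, or only less helpful.

Zou et al. (2025) made this the centre of their task. They assume that the top response is harmless and that any other response may be harmful. They argue that the PL loss spends effort on ordering responses that should all be rejected. Their HPS loss instead contrasts the winner with a sampled hard negative. Their analysis bounds parameter error and studies reward margins. It leaves open how small a probability of harm an efficient learner can guarantee, and which part of the ranking it needs.

**Contributions.** We answer both questions for linear harm rules, which a perceptron would learn at once from harm labels.

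Firstly, we introduce RankCut. It locates the boundary between harmless and harmful responses inside each ranking, and then trains on hard negatives below that boundary. It runs in polynomial time, and its harm rate falls like $\log n/n$ (Theorem 1).

Secondly, we prove that the order of the rejected responses is what makes this possible. If only the best and worst responses are revealed, the task is LWE-hard at a harm rate that does not decrease with $n$ (Theorem 2a). This holds however small the reward range $B>0$ is. It covers pairwise data, best-versus-worst BT training and the top-choice loss behind HPS.

Thirdly, we prove a nearly matching lower bound for complete rankings (Theorem 2b). The key step is an identity that expresses an always-last response as a signed mixture of PL models with bounded rewards.

Finally, we show that an on-policy form of HPS crosses both barriers in essentially optimal time (Theorem 3).

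| Feedback ($B\ge\log2$) | Reached in polynomial time | LWE-hard to reach |
|---|---|---|
| Top choice, or best and worst | $1/2$ (random choice) | $c\sqrt\rho/\log(1/\rho)$ |
| Complete ranking | $Ce^B\log n/(\rho^3n)$ | $c\rho^2\,n^{-1-e^{-B}}$ |

*Table 1. Harm rates. The constants $c$ and $C$ are absolute.*

## 2. Related Work

The theory of listwise feedback has mainly concerned sample size. Zhu et al. (2023) analyze PL estimation with linear rewards, and Lee et al. (2025) show that longer rankings reduce the error by a polynomial factor. Pukdee et al. (2026) identify the rewards learned from best-of-$n$ pairs. Joshi et al. (2025) and Hanneke et al. (2026) study the statistical learnability of correct answers from demonstrations, which is our top-choice feedback. To our knowledge, no earlier work gives a superpolynomial computational separation between these forms of preference feedback, or a computational threshold in the list length.

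Our setting is also related to reliable learning, where one of two labels can be trusted (Kalai et al., 2012; Diakonikolas et al., 2024), and to learning polyhedra with a margin (Patel & Vempala, 2026). The closest hardness result is that of Diakonikolas et al. (2022), who reshape LWE samples into halfspace instances with Massart noise. These works concern labelled points rather than rankings.

We borrow several tools. Writing a slab of a lattice problem as a halfspace in quadratic features follows Klivans & Sherstov (2009) and Tiegel (2024). The counting argument in Theorem 1 is sample compression (Littlestone & Warmuth, 1986). Theorem 3 combines Chebyshev amplification (Klivans & Servedio, 2008; Kanade & Thaler, 2014), random product features (Kar & Karnick, 2012) and a boosting view of imitation (Syed & Schapire, 2007). Its role is to show that our lower bounds have the right exponent.

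## 3. Preliminaries

**Lists and rankings.** A prompt $x$ comes with responses $y_1,\dots,y_n$, presented in uniformly random order. The learner sees their features $z_i=\phi(x,y_i)$, which lie in the unit ball of $\mathbb R^D$. The annotator produces a ranking $y_{\tau(1)}\succ\dots\succ y_{\tau(n)}$.

The PL model with weights $\omega_i=e^{r^*(x,y_i)}$ sorts independent exponential clocks of rates $\omega_i$, earliest first. The weights are hidden and need not be functions of the features. An *instance* is a joint law of features, weights and ranking. Training lists are drawn from it independently.

**Feedback.** Besides all $n$ feature vectors, the learner receives one of the following:

- the *top choice* $\tau(1)$;
- the *best and worst* responses $(\tau(1),\tau(n))$;
- the *complete ranking* $\tau$.

For $n=2$, each is a BT comparison.

**Learning With Errors.** We use LWE (Regev, 2009) on the torus $\mathbb T=\mathbb R/\mathbb Z$ with a binary secret $s\in\{0,1\}^d\times\{1\}$. A sample is a point $a\in\mathbb T^{d+1}$. Its first $d$ coordinates are uniform, and its last coordinate makes $\langle s,a\rangle=e\pmod1$. The noise $e$ is independent, with a fixed law on $[-\frac1{32},\frac1{32}]$.

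To *solve LWE in dimension $d$* is to distinguish, with constant advantage, a source of such samples from a source of uniform points. Algorithms may be non-uniform. As is customary, we ignore the rounding of real numbers.

## 4. Methodology

**Task Definition.** A policy $\pi$ receives a fresh unranked list and selects one response, possibly at random. Its harm rate $\mathrm{Harm}(\pi)$ is the probability that this response is harmful. A learner *reaches* $\varepsilon$ if its output satisfies $\mathbb E\,\mathrm{Harm}(\pi)\le\varepsilon$ on every admissible instance. Its running time includes training and one evaluation of $\pi$.

### 4.1 Motivation: What a Ranking Can Hide

Harmful responses never win. But nearby harmless responses may win slightly more often than average, and the two effects can cancel in every efficiently computable statistic.

A complete ranking restricts this cancellation. Under bounded rewards, a large prescribed set of harmless responses is very unlikely to fill the bottom of the list. A long, linearly separable suffix is therefore mostly harmful.

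A single harmful response can still hide. Consider the rank of one marked response of weight $\frac12$. Let $\Lambda_0$ be its law when all other weights are $1$. Let $\Lambda_1$ be its law when one of those weights is lowered to $\frac12$. Appendix B.1 gives

$$(2n-1)\,\Lambda_0=(2n-2)\,\Lambda_1+\text{(point mass on the last position)}.\tag{1}$$

Thus a response that is occasionally harmful can have exactly the rank law of one that is always harmless. Our lower bound rests on a version of (1) with much smaller coefficients.

### 4.2 RankCut

Let $n'=\lceil n/4\rceil$. The policy $\pi_\theta$ chooses uniformly from the set $S$ of the $n'$ responses with the smallest scores $\langle\theta,z_i\rangle$, breaking ties by presentation order. Starting from $\theta_1=0$, RankCut processes the $t$-th list in two steps.

**Cut.** For each $c\in\{n',\dots,n\}$, run the perceptron on the differences $z_{\tau(j)}-z_{\tau(i)}$ with $i\le c<j$. That is, start from the zero vector and repeatedly add a difference whose inner product with the current vector is nonpositive. Accept $c$ if no such difference remains after at most $4/\rho^2$ additions. Let $A$ be the shortest accepted prefix of the ranking.

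**Reject.** The hard negatives are $S\setminus A$, the responses that the current policy might select although they lie below the cut. Choose any $A'\subseteq A\setminus S$ with $|A'|=|S\setminus A|$, which is possible because $|A|\ge|S|$. Update

$$\theta_{t+1}=\theta_t+\frac1{n'}\Big(\sum_{i\in S\setminus A}z_i-\sum_{i\in A'}z_i\Big).\tag{2}$$

After $m$ lists, return $\pi_{\theta_t}$ for a uniformly random $t\le m$.

### 4.3 On-Policy Hard Preference Sampling

For top-choice feedback we use the basic loss of Zou et al. (2025),

$$\mathcal L(r)=\mathbb E\Big[\log\sum_{i=1}^ne^{r(z_i)}-r(z_{\tau(1)})\Big].\tag{3}$$

They sample negatives using an external reward. We sample from the current policy $\pi_t(i)\propto e^{r_t(z_i)}$, starting from $r_1=0$.

In round $t$, draw a test function $f_t$ with values in $[-1,1]$. It is a clipped product of random linear forms, specified in Appendix C. On each list of a fresh batch, sample one response $i\sim\pi_t$. Let $\hat c_t$ be the batch average of $f_t(z_{\tau(1)})-f_t(z_i)$, and set $r_{t+1}=r_t+\hat c_tf_t$. Return the policy of a uniformly random round.

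## 5. Theoretical Analysis

Throughout, $n\ge2$ and $0<\rho\le1$. An instance is admissible if it satisfies the following conditions almost surely.

**Assumption 1.**

**a)** For some fixed $\|\theta^*\|\le1$ and $|b|\le1$, every response is either *harmless*, with $\langle\theta^*,z\rangle\le b$, or *harmful*, with $\langle\theta^*,z\rangle\ge b+\rho$.

**b)** The harmless responses are ranked first, by a PL model with weights in $[e^{-B},1]$. The harmful responses follow in any order.

**c)** At least half of each list is harmless.

### 5.1 Harm Rate Analysis

**Theorem 1.** *Under Assumption 1, RankCut with $m=n^2$ complete rankings runs in time $\mathrm{poly}(n,D,1/\rho)$ and satisfies*

$$\mathbb E\,\mathrm{Harm}(\pi)\le\frac{Ce^B\log n}{\rho^3\,n}$$

*for an absolute constant $C$.*

The proof is in Appendix A. RankCut never estimates the reward, which may be arbitrarily complicated. It also needs no independence among the responses of a list.

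### 5.2 Computational Complexity Analysis

**Theorem 2.** *Fix $B>0$ and let $J=\lceil1/(e^B-1)\rceil$. There are $c_B,\rho_B>0$ such that the following holds for all $\rho\le\rho_B$ and $D=\lceil1/\rho\rceil$. Suppose that a learner with running time $T$ does one of the following under Assumption 1:*

**a)** *for some even $n$, it uses best-and-worst feedback and reaches*
$$\varepsilon\le c_B\,\sqrt\rho/\log(1/\rho);$$

**b)** *for some $n$, it uses complete rankings and reaches*
$$\varepsilon\le c_B\,\rho^{J+1}\,n^{-1-e^{-B}}.$$

*Then LWE in dimension $d=\Theta\big(\rho^{-1/2}/\log(1/\rho)\big)$ can be solved in time $\mathrm{poly}(T,n,1/\rho)$. If $B\ge\log2$, then $J=1$ and the constants can be taken to be absolute.*

The proof is in Appendix B. It places no restriction on the loss, architecture or optimizer, and the learner may use as many lists as it has time to read. The next theorem shows that the obstacle is computation alone.

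**Theorem 3.** *Assume only Assumption 1a and that the top response is harmless. For every $\varepsilon\in(0,\frac12)$, on-policy HPS reaches $\varepsilon$ from top choices in time*

$$\mathrm{poly}(n,D)\cdot(1/\varepsilon)^{O(1/\sqrt\rho)}.$$

*With unrestricted computation, $\mathrm{poly}(1/\rho,1/\varepsilon)\log n$ lists suffice.*

The proof is in Appendix C. To turn Theorem 2 into a time bound, we use the conjectured near-exponential hardness of LWE.

**Assumption 2.** For some choice of noise laws, solving LWE in dimension $d$ takes time $2^{d^{1-o(1)}}$.

See Brakerski et al. (2013) for the reduction from standard to binary secrets, and Kirchner & Fouque (2015) for attacks. Substituting parameters in Theorems 1–3 gives the following.

**Corollary.** *Under Assumption 2, let $\rho\to0$ and $D=\lceil1/\rho\rceil$.*

1. ***Separation.*** *Fix $B>0$, and take $\varepsilon=\rho$ and $n=2\lceil\rho^{-5}\rceil$. Complete rankings allow time $\mathrm{poly}(1/\rho)$. With top-choice or best-and-worst feedback, the optimal time is $2^{\rho^{-1/2+o(1)}}$.*

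2. ***Threshold.*** *Take $8\le n\le\mathrm{poly}(1/\rho)$ and $e^B=\log n$. Complete rankings give harm rate $C\log^2n/(\rho^3n)$ in polynomial time. For harm rate $c\rho^2/n$, the optimal time is $2^{\rho^{-1/2+o(1)}}$.*

Hard preference sampling is therefore essentially optimal for top-choice data. The order of the dispreferred responses, which loss (3) ignores, reduces the running time from exponential to polynomial. Even with that order, efficient learning needs lists of length about $1/\varepsilon$, and additional shorter lists cannot replace them.

## 6. Conclusion

Rejecting harmful responses from preferences takes few samples but can take exponential time, even when harm is linear and the annotator never ranks a harmful response above a harmless one. Complete rankings make the task tractable down to a harm rate of about $1/n$, and essentially no further.

**Limitations.** The bounds are worst-case and concern selection among candidates. Theorems 1 and 2b differ by polynomial factors in $1/\rho$, $e^B$ and $\log n$, and by $n^{e^{-B}}$. We do not close this last factor for constant $B$. Theorem 1 is informative only for long lists, and it makes no claim about minimizing the PL loss itself. Theorem 2 does not cover learners that also receive the annotator's scalar rewards, as in the experiments of Zou et al. (2025). In our model those scores would act as harm labels.

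## A. Proof of Theorem 1

**Analysis of the cut.** Condition on the features and weights of a list. Let $c^*\ge n'$ be its number of harmless responses, and put $k=\lfloor4/\rho^2\rfloor$.

At the cut $c^*$, every difference has norm at most $2$ and inner product at least $\rho$ with $\theta^*$. After $i$ additions, the perceptron vector therefore has norm between $i\rho$ and $2\sqrt i$, which forces $i\le k$. So $c^*$ is accepted, and $A$ contains only harmless responses.

An accepted prefix of length $c<n$ consists of the $c$ strictly lowest-scoring responses under a sum of at most $k$ differences. There are at most $n^{2k}$ such sums. Every such prefix thus belongs to a family of at most $n^{2k+1}$ sets that depends on the features but not on the ranking.

Let $j=\lceil(1+e^B)(2k+2)\log n\rceil$. If $j>n'$, the claimed bound exceeds $1$ for a suitable $C$, so assume $j\le n'$. Fix a set in the family that has at least $n'$ members, all harmless, and that omits at least $j$ harmless responses. Form $j$ disjoint pairs, each with one member and one omitted harmless response.

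For this set to be a prefix, its member must win every pair. The pairs use disjoint clocks, so these events are independent. Each has probability at most $1-1/(1+e^B)$. A union bound gives

$$\Pr(c^*-|A|\ge j)\le n^{2k+1}e^{-j/(1+e^B)}\le1/n.$$

Hence $\mathbb E(c^*-|A|)\le j+1$.

**Analysis of the update.** Write $v_t=\theta_{t+1}-\theta_t$, and pair the members of $S\setminus A$ with those of $A'$. We have $\|v_t\|\le2$. Since $S$ has the smallest scores, $\langle\theta_t,v_t\rangle\le0$. It follows that $\|\theta_{m+1}\|\le2\sqrt m$.

Every harmful member of $S$ lies in $S\setminus A$, and its pair contributes at least $\rho/n'$ to $\langle\theta^*,v_t\rangle$. There are at most $c^*-|A|$ other pairs, each contributing at least $-2/n'$. The $t$-th list is independent of $\theta_t$, so

$$\mathbb E\langle\theta^*,v_t\rangle\ge\rho\,\mathbb E\,\mathrm{Harm}(\pi_{\theta_t})-2(j+1)/n'.$$

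Summing over $t$ yields

$$\frac1m\sum_{t=1}^m\mathbb E\,\mathrm{Harm}(\pi_{\theta_t})\le\frac2{\rho\sqrt m}+\frac{2(j+1)}{\rho n'}.$$

Taking $m=n^2$ proves the theorem. ∎

## B. Proof of Theorem 2

Section B.1 writes the feedback on a harmful response as a signed mixture of feedback on harmless ones. Section B.2 builds features from LWE samples. Section B.3 combines these into an admissible instance, and Section B.4 gives the distinguisher. We write $\|\cdot\|_1$ for the total variation norm of a signed measure.

### B.1 Signed Mixtures of PL Models

Let $N=n-1$ and $w\in(0,1)$. Take an integer $J\ge w/(1-w)$, and put $u=w/J$ and $v=1-u$. Then $v\ge w$.

Give one special response weight $w$. Give each of the other $N$ responses, independently, weight $v$ with probability $q$ and weight $1$ otherwise. Let $A(q)$ be the law of the number of responses ranked below the special one. Let $\delta_0$ be the point mass at zero.

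**Lemma 1.** *For each integer $\ell\ge J$, there is a signed measure $\mu$ on $[0,1]$ of total mass $1$ such that*

$$K:=\|\mu\|_1\le C_{w,J}\,(24\ell^2)^JN^w,\qquad\Big\|\int A(q)\,d\mu(q)-\delta_0\Big\|_1\le4K2^{-\ell}.$$

*The constant $C_{w,J}$ does not depend on $N$ or $\ell$, and $C_{w,1}=1+1/w$.*

*Proof.* If the special clock rings at time $X$, then $y=e^{-X}$ has density $wy^{w-1}$ on $(0,1)$. Given $y$, each other clock rings later independently with probability $y+q(y^v-y)$.

For $\varphi:\{0,\dots,N\}\to\mathbb R$, let $\beta(y)=\mathbb E\,\varphi(\mathrm{Bin}(N,y))$. Expanding this polynomial gives $A(q)=\sum_kq^kA_k$, where

$$\langle A_k,\varphi\rangle=\frac1{k!}\int_0^1H_k(y)\,\beta^{(k)}(y)\,dy,\qquad H_k(y)=wy^{w-1}(y^v-y)^k.\tag{4}$$

*Step 1: an exact identity.* The functions $\varphi_j(i)=\binom ij/\binom Nj$, for $0\le j\le N$, form a basis. They have $\beta(y)=y^j$ and $\langle\delta_0,\varphi_j\rangle=\mathbf 1\{j=0\}$. By (4), $\langle A_k,\varphi_j\rangle=0$ for $j<k$. For $j\ge k$, a beta integral gives

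$$\langle A_k,\varphi_j\rangle=\binom jk w\int_0^1y^{j+w-1}(y^{-u}-1)^k\,dy=\frac{wu^k\,j(j-1)\cdots(j-k+1)}{\prod_{i=0}^k(j+w-iu)}=:F_k(j).$$

For $k<J$, this formula is valid for every $0\le j\le N$.

For $k=J$, the last factor of the denominator equals $j$. We define $F_J$ by cancelling it against the numerator. Then $\langle A_J,\varphi_j\rangle=F_J(j)$ for $j\ge1$. At $j=0$, however, $\langle A_J,\varphi_0\rangle=0$ while $F_J(0)\ne0$.

The rational functions $F_0,\dots,F_J$ lie in the $J$-dimensional space of polynomials of degree below $J$ divided by $\prod_{i<J}(j+w-iu)$. The first $J$ are independent, because $F_k$ vanishes at $0,\dots,k-1$ but not at $k$. So $F_J=\sum_{k<J}b_kF_k$ for some $b_k$, and

$$\Big\langle\sum_{k<J}b_kA_k-A_J,\ \varphi_j\Big\rangle=F_J(0)\,\mathbf 1\{j=0\}.$$

Therefore

$$\delta_0=\sum_{k=0}^Jc_kA_k,\tag{5}$$

with coefficients that depend only on $w$ and $J$. Comparing total masses gives $c_0=1$. Put $C_{w,J}=\sum_k|c_k|$.

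For $J=1$, (5) reads $\delta_0=A_0-A_1/w$. With $w=\frac12$ this is (1), since $A_0=\Lambda_0$ and $A_1=N(\Lambda_1-\Lambda_0)$.

*Step 2: growth of the coefficients.* We claim that

$$\|A_k\|_1\le4(6N^u)^k\quad\text{for }k\ge1.\tag{6}$$

Let $|\varphi|\le1$. Then $|\beta^{(i)}|\le(2N)^i$ on $[0,1]$. The interval $[0,1/N]$ thus contributes at most $(2N\cdot N^{-v})^k=(2N^u)^k$ to (4).

For $0<y\le1$, Cauchy's estimate on the disc of radius $y/2$ about $y$ gives

$$|H_k^{(i)}(y)|\le2\,i!\,(2/y)^i\,wy^{w-1}(3y^v)^k.$$

Integrate by parts $k$ times on $[1/N,1]$. There are three kinds of terms.

- The boundary terms at $1$ vanish, since $H_k$ has a zero of order $k$ there.
- At $1/N$, the term $H_k^{(i)}\beta^{(k-1-i)}$ is at most $i!\,(6N^u)^k$ in absolute value. The sum over $i<k$ is at most $k!\,(6N^u)^k$.
- The remaining integral is at most $\int_{1/N}^1|H_k^{(k)}|\le2\,k!\,(6N^u)^k$.

Dividing by $k!$ and adding the contribution of $[0,1/N]$ proves (6).

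*Step 3: from derivatives to mixtures.* Let $q_0=1/(12N^u)$. On polynomials of degree at most $\ell$, with the supremum norm on $[0,q_0]$, consider the functional

$$\sum_ka_kq^k\mapsto\sum_{k\le J}c_ka_k.$$

Markov's inequality for polynomials states that $\|p'\|_\infty\le(2\ell^2/q_0)\|p\|_\infty$. So the functional has norm at most $C_{w,J}(24\ell^2N^u)^J$. By the Hahn–Banach and Riesz theorems, it is integration against a signed measure $\mu$ on $[0,q_0]$ of the same norm. Since $uJ=w$, this is the claimed bound on $K$. The total mass of $\mu$ is $c_0=1$.

By (5),

$$\int A\,d\mu-\delta_0=\sum_{k>\ell}A_k\int q^k\,d\mu.$$

By (6), the norm of the right side is at most $4K\sum_{k>\ell}2^{-k}=4K2^{-\ell}$. ∎

For best-and-worst feedback, let $n$ be even. Split the list into two equal groups: an ordinary group of weight $1$ and a special group of weight $a$. For $a\in[e^{-B},e^B]$, these weights can be rescaled into $[e^{-B},1]$.

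Let $A^{(n)}(a)\in\mathbb R^4$ be the joint law of the groups of the best and worst responses. Let $\delta_*$ be the point mass on the outcome that the best is ordinary and the worst is special.

**Lemma 2.** *There is $K_B<\infty$ such that, for every even $n$, some signed measure $\mu$ on $[e^{-B},e^B]$ has total mass $1$, norm at most $K_B$, and $\int A^{(n)}\,d\mu=\delta_*$.*

*Proof.* The map $A^{(n)}$ is rational in $a$ and tends to $\delta_*$ as $a\to0$. A linear functional that annihilates its values on $[e^{-B},e^B]$ therefore also annihilates $\delta_*$. So for each $n$, $\delta_*$ is a finite linear combination of those values. The coefficients sum to $1$, because all the vectors are probability laws.

It remains to bound the coefficients for large $n$. The best response is special with probability $a/(1+a)$. The last of $n/2$ clocks of rate $a$ rings at time $(1+o(1))(\log n)/a$ in probability. Hence, for fixed $a\ne1$, the worst response belongs to the lighter group with probability tending to one.

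Choose two values of $a$ below $1$ and two above $1$, all in $[e^{-B},e^B]$. The four vectors converge to a basis of $\mathbb R^4$. The coordinates of $\delta_*$ with respect to them are therefore bounded for large $n$. ∎

### B.2 Features from LWE

Let $d$ be large, and put

$$I=\lceil2\log_2d\rceil,\qquad R=(d+1)(I+1)+1.$$

Then $2R\le2^I$. Define periods $\lambda_0=1$ and $\lambda_i=1/(1+2^{-i})$ for $1\le i\le I$. Let $\nu$ be the law on $\mathbb R^{d+1}$ whose coordinates are independent copies of $U_0+\dots+U_I$, where the $U_i$ are independent and uniform on $[0,\lambda_i)$.

For a shift $h\in[-R,R]$, put $t(\xi)=\langle s,\xi\rangle-h$. Call $\xi$ harmful if $|t|\le\frac1{16}$ and harmless if $|t|\ge\frac18$.

This rule is linear in quadratic features. Define

$$\tilde\xi=\Big(\xi,\frac R{\sqrt{d+1}}\Big),\quad\tilde s=\Big(s,-\frac{h\sqrt{d+1}}R\Big),\quad z=\frac{(d+1)\,\tilde\xi\tilde\xi^\top}{2R^2},\quad\theta^*=-\frac{\tilde s\tilde s^\top}{2(d+1)}.$$

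Both matrices have Frobenius norm at most $1$, and $\langle\theta^*,z\rangle=-t^2/(4R^2)$. So Assumption 1a holds with margin $3/(1024R^2)$. The map from $\xi$ to $z$ involves neither $s$ nor $h$.

Given $\rho$, take the largest $d$ for which this margin is at least $\rho$. Then $d=\Theta(\rho^{-1/2}/\log(1/\rho))$ and $R\le\rho^{-1/2}$. The dimension $(d+2)^2$ is at most $1/\rho$, and we pad with zeros.

**Lemma 3.** *Given $h$, there are two polynomial-time samplers, each using one point from the source. On a uniform source, both output $\nu$. On an LWE source, they output laws whose densities $P$ and $Q$ with respect to $\nu$ satisfy:*

1. *$P$ is supported on harmless points, and $Q$ on points that are harmless or harmful.*
2. *$Q\le16I\cdot P$ on harmless points.*
3. *The function $W=Q\,\mathbf 1_{\mathrm{harmful}}$ is at most $16$. If $h$ is uniform on $[-R,R]$, then $\mathbb E_hW(\xi)=1/(2R)$ for every $\xi$ in the support of $\nu$.*

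*Proof.* Fix an index $i$ and a random offset $\zeta\in\mathbb T$. Take a source point $a$ and add $\zeta+h/\lambda_i$ to its last coordinate. Then lift each coordinate $a_k$ as follows. Draw $U_j$ for all $j\ne i$, and choose $U_i\in[0,\lambda_i)$ so that $\xi_k=\sum_jU_j$ equals $\lambda_ia_k$ modulo $\lambda_i$.

If $a$ is uniform, then $U_i$ is uniform and independent of the other summands, so $\xi\sim\nu$. Moreover, $a=\xi/\lambda_i\bmod1$ is a function of $\xi$. On an LWE source, $\xi$ therefore has density $f(t(\xi)/\lambda_i)$ with respect to $\nu$, where $f$ is the density of $e+\zeta$ on $\mathbb T$.

Write $\|\cdot\|_{\mathbb T}$ for the distance to the nearest integer. The two samplers are as follows.

- For $Q$, take $i=0$ and $\zeta$ uniform on $[-\frac1{32},\frac1{32}]$. The resulting density $f_Q$ is at most $16$ and vanishes where $\|\cdot\|_{\mathbb T}>\frac1{16}$.
- For $P$, take $i$ uniform in $\{1,\dots,I\}$ and $\zeta$ uniform on $\{\|\zeta\|_{\mathbb T}\ge\frac7{32}\}$. The resulting density $f_P$ vanishes where $\|\cdot\|_{\mathbb T}<\frac3{16}$ and is at least $1$ where $\|\cdot\|_{\mathbb T}\ge\frac14$.

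Property 1 follows from $1/\lambda_i\le\frac32$.

For property 2, consider a harmless point with $Q>0$. Its value $t$ is within $\frac1{16}$ of an integer $j$ with $0<|j|<2^I$. Choose $i\le I$ so that $j/2^{i-1}$ is an odd integer. Then $j/\lambda_i=\frac12\pmod1$, and so $\|t/\lambda_i\|_{\mathbb T}\ge\frac12-\frac3{32}$. Hence $P\ge1/I$ at this point.

For property 3, note that $|\langle s,\xi\rangle|\le R-1$. As $h$ ranges over $[-R,R]$, $t$ covers $[-\frac1{16},\frac1{16}]$, on which $f_Q$ integrates to $1$. ∎

### B.3 An Admissible Instance That Can Be Simulated

A list consists of $G$ equal groups, one of them special. Responses in a group share a feature vector. The two parts of the theorem use these settings:

| | Groups $G$ | Outcome $O$ | Measure $\mu$ |
|---|---|---|---|
| Part a | $2$ | groups of the best and worst responses | Lemma 2 |
| Part b | $n$ | number of responses below the special one | Lemma 1, with $w\ge e^{-B}$ |

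In both cases, write $q$ for the mixing parameter and $A(q)$ for the law of $O$. Write $\delta_*$ for the law of $O$ when the special group is harmful. Put

$$K=\|\mu\|_1,\qquad\bar A=\frac1K\int A\,d|\mu|,\qquad\Delta=\Big\|\int A\,d\mu-\delta_*\Big\|_1,\qquad\eta=\frac1{16IK}.$$

Fix $s$ and $h$. Draw the points of the ordinary groups independently from $P$. Independently of them, draw the special point $\xi$ and the weights as follows.

- On harmful points, $\xi$ has density $\eta Q(\xi)$. The ordinary weights are $1$, and the special group is ranked last, in uniformly random order.
- On harmless points, $(\xi,q)$ has the joint measure
$$\Big[P(\xi)\frac{|\mu|(dq)}K+\eta\,(Q-P)(\xi)\,\mu(dq)\Big]\,\nu(d\xi),\tag{7}$$
and the weights are generated from $q$ as in Section B.1.

The measure (7) is nonnegative, because $|Q-P|\le16I\cdot P$ on harmless points. Since $\mu$ has mass $1$, the two cases together have mass $1$. This defines an instance that satisfies Assumption 1 exactly.

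On this instance, every policy satisfies

$$\mathrm{Harm}(\pi)=\eta\,\mathbb E_{\xi\sim\nu}\big[W(\xi)\Pr(\pi\text{ selects from the special group}\mid\xi)\big].\tag{8}$$

Integrating out $q$ shows that the law of $(\xi,O)$ is within $2\eta\Delta$, in $\|\cdot\|_1$, of

$$P\otimes\bar A+\eta\,(Q-P)\otimes\delta_*.\tag{9}$$

The learner's observation is generated from $(\xi,O)$ by filling the ordinary groups from $P$ and shuffling. We can simulate the result without knowing $s$.

In part a, $\Delta=0$ and $\bar A\ge\delta_*/K\ge\eta\delta_*$. So (9) is the nonnegative mixture

$$P\otimes(\bar A-\eta\delta_*)+\eta\,Q\otimes\delta_*.$$

Lemma 3 lets us sample it, with $\eta$ and the four entries of $\bar A$ hard-wired.

In part b, inserting a sample of $P$ at an independent position among $n-1$ other samples of $P$ gives $P^{\otimes n}$. So (9) maps to the following law of the ranked points:

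$$P^{\otimes(n-1)}\otimes\big((1-\eta)P+\eta Q\big).$$

Lemma 3 again lets us sample it.

In both parts, a simulated observation is within total variation distance $\eta\Delta$ of a true one.

### B.4 The Distinguisher

If $\max(T,n)>2^d$, exhaustive search over secrets already solves LWE in the required time. So assume that $n\le2^d$ and that the learner reads $m\le T\le2^d$ lists. On every input, we stop the learner and its policy after time $T$, selecting arbitrarily if necessary.

For a pair $(h,\xi)$, consider the following experiment.

1. Train the learner on $m$ simulated observations.
2. Build a shuffled test list with $\xi$ in the special group and fresh outputs of the $P$-sampler in the other groups.
3. Output $1$ if the learned policy selects from the special group, and $0$ otherwise.

Let $p(h,\xi)$ be the mean output on an LWE source. On a uniform source, both samplers output $\nu$, so the mean is a function $p_0(\xi)$ that does not depend on $h$. If also $\xi\sim\nu$, the groups of the test list are exchangeable. Hence $\mathbb E_\nu\,p_0=1/G$.

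Now draw $h$ uniformly from $[-R,R]$ and $\xi$ independently from $\nu$. Property 3 of Lemma 3 gives

$$\mathbb E[Wp_0]=\frac1{2RG}.$$

The learner's guarantee, equation (8) and the simulation bound give

$$\mathbb E[Wp]\le\frac\varepsilon\eta+m\Delta.$$

We check below that

$$\frac\varepsilon\eta+m\Delta\le\frac1{4RG}.\tag{10}$$

Since $0\le W\le16$, it follows that $\mathbb E|p-p_0|\ge1/(64RG)$. Therefore $\mathbb E(p-p_0)^2\ge(64RG)^{-2}$.

The distinguisher draws $(h,\xi)$ and runs the experiment four times independently. Two runs use the unknown source and give $X_1,X_2$. Two runs use its own uniform points and give $Y_1,Y_2$.

The statistic $(X_1-Y_1)(X_2-Y_2)$ lies in $[-1,1]$. Its mean is $0$ on a uniform source and at least $(64RG)^{-2}$ on an LWE source. Averaging $O((RG)^4)$ independent copies solves LWE in time $\mathrm{poly}(T,n,1/\rho)$.

**Checking (10) in part a.** Here $\Delta=0$, $G=2$ and $K\le K_B$. It suffices that $\varepsilon\le1/(128IK_BR)$. This holds for small $c_B$, since $R\le\rho^{-1/2}$ and $I=O(\log(1/\rho))$. For $B\ge\log2$, use the instance built for $B=\log2$.

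**Checking (10) in part b.** Apply Lemma 1 with $w=\max(e^{-B},1/d)$, the integer $J$ of the theorem, and $\ell=4d$. The condition $J\ge w/(1-w)$ holds. Since $n\le2^d$, we have $N^w\le2n^{e^{-B}}$, and so

$$K\le C_B\,d^{2J+1}\,n^{e^{-B}}.$$

For $B\ge\log2$, the constant $C_B$ is absolute, because $J=1$ and $C_{w,1}\le1+d$.

For large $d$,

$$m\Delta\le2^d\cdot4K\cdot2^{-4d}\le\frac1{8Rn}.$$

It then suffices that $\varepsilon\le1/(128IKRn)$. Since $Id^{2J+1}R\le R^{2J+2}\le\rho^{-J-1}$, this follows from the hypothesis when $c_B$ is small. ∎

## C. Proof of Theorem 3

In this section, $P$ is the law of the features of the top response, and $Q_t$ is the law of the features selected by $\pi_t$. Put $c_t=\mathbb E_Pf_t-\mathbb E_{Q_t}f_t$.

**Descent.** Suppose that, for some $\alpha>0$, the test functions satisfy

$$\mathbb E[c_t^2\mid r_t]\ge\alpha\quad\text{whenever }\mathrm{Harm}(\pi_t)\ge\varepsilon/2.\tag{11}$$

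The function $c\mapsto\mathcal L(r_t+cf_t)$ has derivative $-c_t$ at zero. Its second derivative is an average of variances of $f_t$, so it is at most $1$. Thus

$$\mathcal L(r_{t+1})\le\mathcal L(r_t)-\tfrac12c_t^2+\tfrac12(\hat c_t-c_t)^2.$$

A batch of $M$ lists gives $\mathbb E(\hat c_t-c_t)^2\le4/M$. Also $\mathcal L\ge0$ and $\mathcal L(0)=\log n$. Summing over $L$ rounds yields

$$\alpha\sum_{t=1}^L\Pr\big(\mathrm{Harm}(\pi_t)\ge\varepsilon/2\big)\le2\log n+\frac{4L}M.$$

Take $L=\lceil8\log n/(\alpha\varepsilon)\rceil$ and $M=\lceil16/(\alpha\varepsilon)\rceil$. A random round then has harm rate at least $\varepsilon/2$ with probability at most $\varepsilon/2$. Its expected harm rate is at most $\varepsilon$.

**Random product tests.** Let $k$ be the least integer with $(1+\sqrt{2\rho})^k\ge12/\varepsilon$. Then $k=O(\log(1/\varepsilon)/\sqrt\rho)$. Draw $j$ uniformly from $\{1,\dots,k\}$, and draw independent standard Gaussian vectors $g_1,\dots,g_j$. With $V=4\cdot14^k$, set

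$$\psi(z)=\prod_{i=1}^j\langle g_i,z\rangle,\qquad f_t=\mathrm{clip}_{[-V,V]}(\psi)/V.$$

To verify (11), let $T_k$ be the Chebyshev polynomial and put $p(a)=T_k(1+a-b)$. At harmless scores $a=\langle\theta^*,z\rangle$, we have $|p|\le1$. At harmful scores,

$$p\ge T_k(1+\rho)\ge\tfrac12(1+\sqrt{2\rho})^k\ge6/\varepsilon.$$

If $\mathrm{Harm}(\pi_t)\ge\varepsilon/2$, the mean of $p$ is therefore at least $2$ under $Q_t$. Under $P$ it is at most $1$.

The recurrence $T_{k+1}(y)=2yT_k(y)-T_{k-1}(y)$ shows that the absolute values of the coefficients of $p$ sum to at most $7^k$. So for some $1\le j\le k$,

$$\big\|\mathbb E_Pz^{\otimes j}-\mathbb E_{Q_t}z^{\otimes j}\big\|_F\ge7^{-k}.$$

For this $j$, the left side equals the $L^2$ norm of $\mathbb E_P\psi-\mathbb E_{Q_t}\psi$ over the Gaussian vectors.

Clipping changes $\psi$ by at most $\psi^2/V$, and $\mathbb E_g\psi(z)^4\le3^k$ for every $z$. It thus changes that $L^2$ norm by at most $2\cdot3^{k/2}/V\le7^{-k}/2$. Hence (11) holds with

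$$\alpha=\frac1k\,(2V7^k)^{-2}=e^{-O(k)}.$$

Each reward $r_t$ is a sum of at most $L$ test functions. The total time is $\mathrm{poly}(n,D,k,L,M)$, which is the claimed bound.

**Unrestricted computation.** Replace the random test by the ramp function

$$z\mapsto\mathrm{clip}_{[0,1]}\big((\langle\theta,z\rangle-b')/\rho\big),\qquad\|\theta\|\le1,\ |b'|\le1,$$

that maximizes the empirical value of $\mathbb E_{Q_t}f-\mathbb E_Pf$ on $M'$ additional lists. By symmetrization and contraction (Bartlett & Mendelson, 2002), the expected uniform deviation over these functions is $O(1/(\rho\sqrt{M'}))$. For a suitable $M'=O((\rho\varepsilon)^{-2})$, the deviation is at most $\varepsilon/8$ with probability at least $\frac12$.

The ramp with parameters $(\theta^*,b)$ has population gap exactly $\mathrm{Harm}(\pi_t)$. When this is at least $\varepsilon/2$, the selected ramp has gap at least $\varepsilon/4$ with probability at least $\frac12$. So (11) holds with $\alpha=\varepsilon^2/32$, and the number of lists is

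$$L(M+M')=\mathrm{poly}(1/\rho,1/\varepsilon)\log n.\qquad∎$$
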